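# Simulating Decisive Defeasible Theories Across the Ambiguity Divide

Claude

*Autonomous unpublished manuscript*

## Abstract

Maher (2012; 2013) showed that ambiguity blocking and ambiguity propagating defeasible logics simulate each other with respect to addition of facts, but not with respect to addition of rules. We ask which individual theories can be simulated on the other side, and at what cost. Our additions are facts and empty-bodied rules over a chosen set of inputs. The theories to be simulated are propositional and decisive, a class that includes all acyclic theories.

A blocking theory has a propagating simulation exactly when adding a defeater never creates a positive conclusion. A propagating theory has a blocking simulation exactly when its positive conclusions can always be ordered so that each initial segment survives making all other inputs ambiguous. Both conditions are coNP-complete for acyclic theories.

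The two directions differ in cost. A blocking simulation, when one exists, can be built in polynomial time. In contrast, some acyclic blocking theories of size $N$ have propagating simulations, but none smaller than $2^{N^{1/6-o(1)}}$.

## 1 Introduction

A literal is ambiguous when there is support both for it and for its complement, and nothing settles the conflict. The logics of the **DL** framework (Antoniou et al. 2000) differ on what happens next. In $\mathbf{DL}(\partial)$ and $\mathbf{DL}(\partial^*)$ the ambiguity is blocked: rules that depend on the literal are disregarded. In $\mathbf{DL}(\delta)$ and $\mathbf{DL}(\delta^*)$ it is propagated: such rules can still obstruct other conclusions. In legal applications the two treatments model different standards of proof (Governatori and Maher 2017).

Billington et al. (2010) compared these logics by inference strength. Maher (2012) compared them by simulation, where a translated theory must keep agreeing with the original when the same addition is made to both. He showed that neither treatment of ambiguity simulates the other when rules may be added. Maher (2013) showed that all four logics simulate one another when only facts may be added. He also showed that, when rules may be added, the treatment of ambiguity is the only thing separating them.

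These results concern whole logics. Someone who maintains a rule base has a different question: can *this* theory be moved to the other kind of logic, and how large will it become? To our knowledge the question has not been studied.

For Maher's two classes of additions, the existence of a simulation does not depend on the theory. With facts there always is one. With rules there never is, because the addition
$$\Rightarrow p,\qquad \Rightarrow\neg p,\qquad \neg p\Rightarrow\neg q,\qquad \Rightarrow q$$
on fresh atoms is itself read differently by the two kinds of logic. We therefore study an intermediate class: facts and rules with empty bodies. Such additions mean the same in all four logics, and they can present a fixed rule base with uncertain or conflicting evidence.

We answer the question for decisive theories, meaning those that leave no literal undecided. Each kind of logic obeys a characteristic law, and a theory can cross over exactly when it also obeys the law of the other kind. A single theory then simulates it in all four logics. Starting from a propagating theory, this simulation is computable in polynomial time. Starting from a blocking theory of size $N$, it may need size $2^{N^{1/6-o(1)}}$.

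Comparing formalisms by the size of translations follows Gogic et al. (1995), although our separation needs no complexity assumption. We prove it by extracting a monotone circuit from any propagating simulation. This adapts the monotone interpolation method of proof complexity (Krajíček 1997; Pudlák 1997). Ikenmeyer et al. (2019) exploit a related link between three-valued evaluation and monotone circuits. The circuit lower bound we apply is due to Cavalar et al. (2025).

Sections 2 and 3 introduce the logics, the two laws and a general transformation. Sections 4 and 5 treat the two directions of simulation, and Section 6 treats their cost. The inference rules and all proofs are in the appendix.

## 2 Defeasible Logic

We follow Billington et al. (2010). A *theory* $D=(F,R,>)$ has a finite set $F$ of propositional literals, called facts, a finite set $R$ of labelled rules, and an acyclic *superiority relation* $>$ on the rules. A rule has a finite set of literals as body and a literal as head. It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). A defeater can obstruct the complement of its head, but cannot establish its head.

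The complement of $q$ is ${\sim}q$, and ${\sim}X=\{{\sim}x : x\in X\}$. A set $X$ is *consistent* if it is disjoint from ${\sim}X$. The language $\Sigma(D)$ is closed under complement. The size $|D|$ is the number of symbols in $D$, counting each literal and label as one. A theory is *acyclic* if the graph with an edge from each body atom of a rule to its head atom has no cycle.

The conclusions $+\Delta q$ and $-\Delta q$ say that $q$ is, or demonstrably is not, derivable from facts and strict rules. Each logic also has a principal tag $d\in\{\partial,\partial^*,\delta,\delta^*\}$. We say that $q$ is *proved* if $+dq$ is derivable, and *refuted* if $-dq$ is. Because of loops, a literal may be neither.

The propagating logics also use an auxiliary tag for support, written $\sigma$ here for both. In the unstarred logics several rules may jointly overcome the opposing rules (team defeat). In the starred logics one rule must overcome them all (individual defeat).

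## 3 Simulating Defeasible Theories

Fix a theory $D$ in one of the four logics, and let $\Sigma=\Sigma(D)$. Fix also a set $I\subseteq\Sigma$ of *input literals*, closed under complement. The choice $I=\Sigma$ is allowed.

**Definition 1.** An *addition* is a theory, with fresh labels and empty superiority relation, that consists of facts in $I$ and empty-bodied rules with heads in $I$.

A theory $E$, in some logic, *simulates* $D$ if, for every addition $A$, the unions $D+A$ and $E+A$ have the same strict and principal conclusions on $\Sigma$, modulo tags. We call $E$ a *portable version* of $D$ if it simulates $D$ in each of the four logics.

This is the simulation of Maher (2013), applied to our class of additions. In particular, $E$ may use any number of new atoms. Portability is suggested by the "tight" transformation of that paper, which works in every logic when facts are added.

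An empty-bodied strict rule in an addition acts as a fact, so we treat it as one. An addition *presumes* $q$ if it contains $\Rightarrow q$. It *attacks* $q$ if it contains $\Rightarrow{\sim}q$ or $\leadsto{\sim}q$. It *contests* an atom $p$ if it presumes both $p$ and $\neg p$. We write
$$S(A)=\{q\in\Sigma : D+A\vdash+\Delta q\},\qquad C(A)=\{q\in\Sigma : D+A\vdash +dq\}\setminus S(A).$$

We call $D$ *decisive* if, for every addition $A$ and every $q\in\Sigma$, the theory $D+A$ derives one of $\pm\Delta q$ and one of $\pm dq$. Acyclic theories are decisive in every logic, by induction along the dependency graph (compare Antoniou et al. 2001).

The two laws are as follows.

**Definition 2.**

1. $D$ is *defeater-monotonic* if $C(A+\{\leadsto x\})\subseteq C(A)$ for every addition $A$ and every $x\in I$.
2. $D$ is *sequential* if, for every addition $A$, the set $C(A)$ can be listed as $q_1,\dots,q_k$ so that $\{q_1,\dots,q_i\}\subseteq C(A_i)$ for every $i$. Here $A_i$ extends $A$ by contesting every input atom that does not occur in $q_1,\dots,q_i$.

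We will see that every propagating theory is defeater-monotonic and that every blocking theory is sequential. In each case the other law can fail.

**Example 3.** Consider the presumption of innocence, as in Governatori and Maher (2017):
$$r_1:\ \Rightarrow\neg\mathit{guilty}\qquad r_2:\ \mathit{responsible}\Rightarrow\mathit{guilty}\qquad r_2>r_1.$$
Let *responsible* be the only input atom. Under blocking, adding $\leadsto\neg\mathit{responsible}$ to the addition $\Rightarrow\mathit{responsible}$ creates the conclusion $\neg\mathit{guilty}$. So the theory is not defeater-monotonic. Under propagation, $C(\emptyset)=\{\neg\mathit{guilty}\}$, and this conclusion is lost when *responsible* is contested. So the theory is not sequential.

It is convenient to write the inference rules as equations in Kleene's three-valued logic, in the spirit of Maher and Governatori (1999). The values are $0<u<1$. Conjunction is minimum, disjunction is maximum, and an overline exchanges $0$ and $1$.

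The variable $dq$ has value $1$ if $q$ is proved, $0$ if it is refuted, and $u$ otherwise. We read $\Delta q$ and $\sigma q$ in the same way. The variable $\tau q$ says that rules depending on $q$ may be disregarded. It is $\overline{dq}$ in a blocking logic and $\overline{\sigma q}$ in a propagating logic.

Let $a_q,b_q\in\{0,1\}$ record whether $A$ presumes $q$ and whether $A$ attacks $q$. In every logic, $D+A$ satisfies
$$dq=\Delta q\ \vee\ \Big(\overline{\Delta{\sim}q}\wedge\overline{b_q}\wedge\big(L_q\vee(a_q\wedge H_q)\big)\Big),\tag{1}$$
and in the propagating logics it also satisfies
$$\tau q=\overline{\Delta q}\wedge\overline{a_q}\wedge K_q.\tag{2}$$

The expressions $L_q$, $H_q$ and $K_q$ are built with $\wedge$ and $\vee$ from the variables $dx$ and $\tau x$, and do not depend on $A$. They are given in Appendix A. Informally, $L_q$ says that the rules of $D$ establish $q$, $H_q$ that they would let a presumption of $q$ succeed, and $K_q$ that they give $q$ no support.

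Both of our simulations replace $L_q$ and $H_q$ by circuits that use input literals only positively.

**Definition 4.** For each $q\in\Sigma$, let $l_q$ and $h_q$ be circuits of $\wedge$- and $\vee$-gates. Their inputs are the literals $x\in I$ and the symbols $\Delta x$ and $\overline{\Delta x}$ for $x\in\Sigma$. Gates may be shared, and gates with no arguments serve as constants. The theory $T(D,l,h)$ has the following parts.

1. It contains the facts of $D$.
2. For each $q\in\Sigma$ it contains $q\rightarrow \mathit{strict}(q)$ and $\leadsto\neg \mathit{strict}(q)$, the second superior to the first.
3. For each strict rule $x_1,\dots,x_n\rightarrow q$ of $D$ it contains $\mathit{strict}(x_1),\dots,\mathit{strict}(x_n)\rightarrow q$.
4. Each gate $g$ is a new atom. An $\wedge$-gate with arguments $g_1,\dots,g_n$ has the rule $g_1,\dots,g_n\Rightarrow g$, and an $\vee$-gate has the rules $g_i\Rightarrow g$. The circuit inputs $x$, $\Delta x$ and $\overline{\Delta x}$ are represented by $x$, $\mathit{strict}(x)$ and $\mathit{not}(\mathit{strict}(x))$.
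5. For each $q\in\Sigma$ it contains $l_q\Rightarrow q$ and $\mathit{not}(h_q)\leadsto{\sim}q$.
6. For each new atom $\mathit{not}(z)$ used above it contains $\Rightarrow \mathit{not}(z)$ and $z\leadsto\neg \mathit{not}(z)$, the second superior to the first.

Parts 1–3 preserve strict inference while preventing strict rules from being used defeasibly. They adapt a device of Maher (2012; 2013). In part 5, the first rule supplies support for $q$, and the second obstructs $q$ unless $h_q$ holds.

## 4 When Blocked Ambiguity Simulates Propagated Ambiguity

A propagating theory can distinguish an unsupported input from an ambiguous one, whereas a blocking theory cannot. The following transformation evaluates $D$ as though every input atom with no proved literal were contested.

**Definition 5.** Let $D$ be a theory in a propagating logic. For $q\in\Sigma$, take equations (1) and (2) for all literals, with every $a_x$ and $b_x$ equal to $0$. Read them as Boolean equations, with two changes.

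1. The variables $dq$, $d{\sim}q$ and $\tau q$ are set to $0$.
2. For $x\in I\setminus\{q,{\sim}q\}$, the equations become
$$dx=x\vee\Delta x,\qquad \tau x=({\sim}x)\wedge\overline{\Delta x}\wedge\overline{\Delta{\sim}x},$$
where $x$ and ${\sim}x$ are two separate circuit inputs.

Let $l_q$ and $h_q$ compute $L_q$ and $H_q$ in the least solution of this system, by iterating it $2|\Sigma|$ times. We define $T_1(D)=T(D,l,h)$.

**Example 6.** Let $e$ be the only input atom of the theory
$$r_1:\ \Rightarrow p\qquad r_2:\ \Rightarrow\neg p\qquad r_3:\ e\Rightarrow\neg p\qquad r_4:\ \Rightarrow q\qquad r_5:\ p\leadsto\neg q$$
with $r_3>r_1$. Under propagation, $q$ is proved exactly when $e$ is, because $e$ resolves the ambiguity of $p$. This reading is sequential. Under blocking, the same rules always prove $q$, so the theory does not simulate itself. In $T_1(D)$ the circuits $l_q$ and $h_q$ are both equivalent to $e\vee\Delta e$, which restores the intended behaviour.

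**Theorem 7.** *Let $D$ be decisive in $\mathbf{DL}(\delta)$ or $\mathbf{DL}(\delta^*)$. The following are equivalent.*

- *(a) Some theory in a blocking logic simulates $D$.*
- *(b) $D$ is sequential.*
- *(c) $T_1(D)$ is a portable version of $D$.*

*The theory $T_1(D)$ is computable in polynomial time. For acyclic $D$ in $\mathbf{DL}(\delta)$, its circuits can be chosen so that it has size $O(|D|)$.*

## 5 When Propagated Ambiguity Simulates Blocked Ambiguity

A blocking theory may draw a conclusion because an ambiguous literal has failed. If the theory is defeater-monotonic, such uses of failure can be eliminated. It suffices to tabulate the strict conclusions and proved inputs that accompany each conclusion.

**Definition 8.** Let $D$ be a theory in a blocking logic. For each addition $B$, taken up to labels and repetition, and each $q\in C(B)$, let
$$t(B,q)=\bigwedge_{x\in S(B)}\Delta x\ \wedge\bigwedge_{x\in\Sigma\setminus S(B)}\overline{\Delta x}\ \wedge\bigwedge_{x\in (C(B)\cap I)\setminus\{q\}}x .$$
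Let $h_q$ be the disjunction of all the terms $t(B,q)$. Let $l_q$ be the disjunction of those for which $B$ does not presume $q$. We define $T_2(D)=T(D,l,h)$.

**Example 9.** Let $e$ and $p$ be the input atoms of the theory
$$r_1:\ e\Rightarrow q\qquad r_2:\ p\leadsto\neg q\qquad r_3:\ e,p\Rightarrow q\qquad r_3>r_2 .$$
Under blocking, $q$ follows from $e$ whether $p$ is proved or refuted, and the theory is defeater-monotonic. Under propagation, this argument by cases breaks down when $p$ is contested. In $T_2(D)$, the addition $\Rightarrow e$ contributes a term for $q$ whose only input literal is $e$. Contesting $p$ does not affect that term.

**Theorem 10.** *Let $D$ be decisive in $\mathbf{DL}(\partial)$ or $\mathbf{DL}(\partial^*)$. The following are equivalent.*

- *(a) Some theory in a propagating logic simulates $D$.*
- *(b) $D$ is defeater-monotonic.*
- *(c) $T_2(D)$ is a portable version of $D$.*

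*The theory $T_2(D)$ has size $O(|D|+8^{|I|}|\Sigma|^2)$.*

Two points need proof. Tabulated rules for ${\sim}q$ must not obstruct $q$ when their bodies are merely ambiguous. The table also has cyclic dependencies, and these must not leave any literal undecided.

## 6 The Cost of Simulation

Unlike $T_1$, the transformation $T_2$ is exponential. We now show that no transformation of polynomial size can replace it. The witnesses are simple: they contain two conflicting rules whose bodies cannot both hold on consistent evidence.

**Definition 11.** Let $\varphi$ and $\psi$ be non-empty CNF formulas. The theory $D(\varphi,\psi)$ has an atom for each variable, a separate atom for each clause of each formula, and an atom $g$. Its rules are as follows.

1. For each clause $c$ there are defeaters $\leadsto c$ and $\leadsto\neg c$. For each literal $x$ of $c$ there is a rule $x\Rightarrow c$, superior to $\leadsto\neg c$.
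2. There is a defeasible rule $r_\varphi$ for $g$ whose body is the set of clauses of $\varphi$. There is a defeasible rule $r_\psi$ for $\neg g$ whose body is the set of clauses of $\psi$.
3. There are defeaters $\leadsto g$ and $\leadsto\neg g$, and rules $x\rightarrow g$ and $x\rightarrow\neg g$ for every literal $x\notin\{g,\neg g\}$. Each of $r_\varphi$ and $r_\psi$ is superior to the rules of this part that oppose it.

The defeaters and strict rules control the effect of added facts, and of additions that mention $g$ or the clause atoms. This lets the next results hold even when $I=\Sigma$.

**Theorem 12.** *Let $\varphi(\mathbf x,\mathbf y)\wedge\psi(\mathbf x,\mathbf z)$ be unsatisfiable, where the shared variables $\mathbf x$ occur only positively in $\varphi$. Let $I$ contain the literals of all the variables. Then $D(\varphi,\psi)$ is acyclic, and is defeater-monotonic in both blocking logics.*

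*If $E$ simulates it in a propagating logic, then there is a monotone circuit in $\mathbf x$, of size $O(|E|^3)$, that accepts $\alpha$ whenever $\varphi(\alpha,\mathbf y)$ is satisfiable and rejects $\alpha$ whenever $\psi(\alpha,\mathbf z)$ is satisfiable. This holds even if $E$ is only required to be correct for additions that consist of presumptions about the variables.*

Cavalar et al. (2025, Theorem 1 and Section 3.3) prove the following bound. Colour the vertices of $K_{n,n}$ with $0$ and $1$, using an odd number of $1$s, and call the graph of monochromatic edges an *odd cut graph*. Any monotone circuit on the edges of $K_{n,n}$ that accepts all perfect matchings and rejects all odd cut graphs has size at least $2^{n^{1/3-o(1)}}$.

**Corollary 13.** *There are acyclic theories $D_n$ of size $O(n^2)$ with the following property, for $I=\Sigma(D_n)$. Read in either blocking logic, $D_n$ can be simulated in both propagating logics, but every such simulation has size at least $2^{n^{1/3-o(1)}}$.*

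The gap for these theories comes from the acyclicity of the superiority relation. If both $r_\varphi>r_\psi$ and $r_\psi>r_\varphi$ were permitted, adding those two statements would make $D_n$ behave correctly under the propagating inference rules.

Finally, we determine the cost of recognizing the acyclic theories that can cross over.

**Theorem 14.** *Fix any of the four logics. Given an acyclic theory $D$ and a set $I$, deciding whether $D$ can be simulated in a logic with the other treatment of ambiguity is coNP-complete. Hardness holds already for $I=\Sigma$.*

## 7 Conclusions

Table 1 summarizes the results for decisive theories under addition of facts and empty-bodied rules. In both rows, a theory that can cross over has a portable version.

| Source theory | Simulable on the other side iff | Worst-case size, for source size $N$ |
|---|---|---|
| propagating | sequential | polynomial in $N$ |
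| blocking | defeater-monotonic | between $2^{N^{1/6-o(1)}}$ and $2^{O(N)}$ |

*Table 1. Simulation of decisive theories across the two treatments of ambiguity.*

Maher's comparison of the two treatments is symmetric: they are equally expressive for facts and incomparable for rules. Size breaks this symmetry. On the decisive behaviours that both can express, blocking is never more than polynomially larger, and it is sometimes superpolynomially smaller.

We have not characterized the indecisive theories that can cross over, since our sufficiency proofs use decisiveness. The exact exponent in the second row is also open. Theorem 12 will carry over stronger lower bounds for monotone interpolants.

## Appendix A Inference Rules

For a rule $r$ with body $B_r$, let
$$\mathit{app}(r)=\bigwedge_{x\in B_r}dx,\qquad \mathit{fail}(r)=\bigvee_{x\in B_r}\tau x .$$
Below, $r$ and $t$ range over the strict and defeasible rules of the theory with head $q$, and $s$ ranges over all its rules with head ${\sim}q$. With team defeat,
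$$H_q=\bigwedge_s\Big(\mathit{fail}(s)\vee\bigvee_{t>s}\mathit{app}(t)\Big),\qquad L_q=H_q\wedge\bigvee_r \mathit{app}(r).$$
With individual defeat,
$$L_q=\bigvee_r\Big(\mathit{app}(r)\wedge\bigwedge_{s:\ r\not>s}\mathit{fail}(s)\Big),\qquad H_q=L_q\vee\bigwedge_s \mathit{fail}(s).$$
In all four logics we put
$$K_q=\bigwedge_r\Big(\mathit{fail}(r)\vee\bigvee_{s>r}\mathit{app}(s)\Big).$$
Inspection gives
$$L_q\le H_q\le K_{{\sim}q}.\tag{3}$$

A rule of an addition is always applicable, never fails, and takes no part in the superiority relation. Hence the right side of (1) equals $1$ exactly when the usual inference rule for $+dq$ applies, and equals $0$ exactly when the rule for $-dq$ applies. Equation (2) expresses the rules for $-\sigma q$ and $+\sigma q$ in the same way. The usual rules are listed in the appendix of Maher (2013).

The value $\Delta q$ is $1$ if $q$ is a fact. Otherwise it is the disjunction, over strict rules $r$ for $q$, of $\bigwedge_{x\in B_r}\Delta x$. We compute these values first, by iteration from $u$, and then treat them as constants. At *stage* $0$ all remaining variables are $u$, and each later stage applies the equations once. A value $0$ or $1$, once reached, never changes. The final values are the conclusions.

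A *state* is a set of variables $dx$ and $\tau x$, read as a Boolean assignment. In a propagating logic, (1) and (2) define a monotone operator $\Phi_A$ on states, where a constant is true if its value is $1$. Induction on stages gives two facts.

- The variables with value $1$ at stage $n$ form $\Phi_A^n(\emptyset)$.
- If no $\Delta x$ is $u$ and $Z\subseteq\Phi_A(Z)$, then no variable in $Z$ ever receives the value $0$.

Two states *clash at* $x$ if one contains $dx$ and the other contains $\tau x$. They are *compatible* if they clash nowhere.

**Lemma 15.** *If $Z$ and $Z'$ are compatible, then $L_q(Z)$ and $K_q(Z')$ are not both true.*

*Proof.* A rule applicable in one state does not fail in the other. Suppose both expressions are true, and let $r$ witness $L_q(Z)$. Since $r$ does not fail in $Z'$, the truth of $K_q(Z')$ gives a rule $s>r$ applicable in $Z'$. So $s$ does not fail in $Z$.

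With individual defeat this forces $r>s$, which is a cycle. With team defeat there is a strict or defeasible rule $t>s$ for $q$ that is applicable in $Z$. Repeating the argument from $t$ produces an infinite ascending chain, which is impossible in a finite acyclic relation. ∎

**Lemma 16.** *In every logic, the following hold at every stage.*

- *(a) If one of $L_q$ and $K_q$ is $1$, then the other is $0$.*
- *(b) If one of $dq$ and $\tau q$ is $1$, then the other is $0$.*
- *(c) If $dq=1$ and $\Delta q\ne1$, then $d{\sim}q=0$ and $\tau{\sim}q=1$.*

*In particular, $C(A)$ is consistent.*

*Proof.* Statement (b), for all literals, says that the set of variables with value $1$ is compatible with the set of variables with non-zero value. By Lemma 15 it implies (a) at the same stage.

Statement (b) is trivial at stage $0$, and at all stages in a blocking logic. In a propagating logic, assume (a) at stage $n$. If $dq=1$ at stage $n+1$, then $\Delta q=1$, or $a_q=1$, or $L_q=1$ at stage $n$. Each case gives $\tau q=0$. If $\tau q=1$ at stage $n+1$, then $\Delta q=a_q=0$ and $K_q=1$ at stage $n$, which gives $dq=0$.

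For (c), equation (1) gives $\Delta{\sim}q=0$ and $b_q=0$, and hence $a_{{\sim}q}=0$. It also gives $H_q=1$ at the preceding stage. At that stage $K_{{\sim}q}=1$ and $L_{{\sim}q}=0$, by (3) and (a). The claim follows from the equations. ∎

**Lemma 17.** *Let $Z$ and $Z'$ be the least fixed points of monotone operators $\Psi$ and $\Psi'$ on states. Suppose that each literal $x$ satisfies one of the following:*

- *$Z$ and $Z'$ do not clash at $x$;*
- *both operators compute $dx$ and $\tau x$ by (1) and (2), for the same theory and strict values, with $a_x=b_x=0$.*

*Then $Z$ and $Z'$ are compatible.*

*Proof.* We show by induction that $Z_n=\Psi^n(\emptyset)$ is compatible with $Z'$. Only literals of the second kind need attention.

If $dx\in Z_{n+1}$, then $\Delta x=1$ or $L_x(Z_n)$ is true. By Lemma 15, $\tau x\notin\Psi'(Z')=Z'$. If $\tau x\in Z_{n+1}$, then $\Delta x=0$ and $K_x(Z_n)$ is true. So $L_x(Z')$ is false and $dx\notin Z'$. ∎

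## Appendix B Proofs of Results

### B.1 Simulating Defeasible Theories

Let $D$ be decisive, fix an addition $A$, and write $S=S(A)$. For a circuit $f$ and $X\subseteq\Sigma$, let $f(X)$ be the value of $f$ when $\Delta x$ means $x\in S$ and the input $x$ means $x\in X\cup S$. We say that $X$ *enables* $q$ if:

- neither $q$ nor ${\sim}q$ is in $S$, and $A$ does not attack $q$;
- $h_q(X)$ is true; and
- $l_q(X)$ is true or $A$ presumes $q$.

**Lemma 18.** *Suppose that the following hold.*

- *(i) Every set that enables all its own members is contained in $C(A)$.*
- *(ii) $C(A)$ can be listed as $q_1,\dots,q_k$ so that, for each $i$, the set $X=\{q_1,\dots,q_{i-1}\}$ enables $q_i$ and $l_{{\sim}q_i}(\Sigma\setminus{\sim}X)$ is false.*

*Then $T(D,l,h)+A$, in each of the four logics, has the same conclusions on $\Sigma$ as $D+A$.*

*Proof.* We consider final values in $T(D,l,h)+A$. The strict rules only interpose $\mathit{strict}(x)$ between $x$ and its uses, so strict conclusions on $\Sigma$ are unchanged. Parts 2 and 6 of Definition 4 give
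$$d\,\mathit{strict}(x)=\Delta x,\qquad \tau\,\mathit{strict}(x)=\overline{\Delta x},\qquad d\,\mathit{not}(z)=\tau z,\qquad \tau\,\mathit{not}(z)=dz.$$
For a gate $f$, the value $df$ is that of the circuit on the values $dx$. Likewise $\overline{\tau f}$ is its value on the values $\overline{\tau x}$.

If $q$ or ${\sim}q$ is in $S$, then $dq=\Delta q$, as in $D+A$. Otherwise all strict rules for $q$ and ${\sim}q$ fail and are inapplicable, and (1) becomes
$$dq=\overline{b_q}\wedge(d\,l_q\vee a_q)\wedge d\,h_q\wedge\tau\, l_{{\sim}q}.\tag{4}$$

By (4), the set $\{q\in\Sigma\setminus S : dq\neq0\}$ enables all its members. So, by (i), every literal of $\Sigma$ outside $S\cup C(A)$ is refuted.

Next, suppose that the members of $X=\{q_1,\dots,q_{i-1}\}$ are proved. By Lemma 16(c), $\tau x=1$ for all $x\in{\sim}X$. Since $l_{{\sim}q_i}(\Sigma\setminus{\sim}X)$ is false, $\tau\,l_{{\sim}q_i}=1$. The other conjuncts of (4) are $1$ because $X$ enables $q_i$. Hence $q_i$ is proved, and by induction so is all of $C(A)$. ∎

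### B.2 When Blocked Ambiguity Simulates Propagated Ambiguity

For a blocking theory, the *proof order* of $C(A)$ lists its members by the stage at which they are proved, breaking ties arbitrarily. The next lemma allows the theory to have atoms outside $\Sigma$.

**Lemma 19.** *In a blocking theory, let $q_1,\dots,q_i$ be an initial segment of the proof order of $C(A)$. Let $A'$ be an addition that yields the same strict conclusions as $A$. Suppose that:*

- *$A'$ attacks both literals of every input atom not occurring in $q_1,\dots,q_i$;*
- *for each $j\le i$, $A'$ does not attack $q_j$, presumes $q_j$ if $A$ does, and attacks ${\sim}q_j$ if $A$ does.*

*Then $\{q_1,\dots,q_i\}\subseteq C(A')$.*

*Proof.* Let $q_i$ be proved at stage $n+1$ under $A$. We show by induction that every conclusion reached by stage $n$ also holds under $A'$. Literals outside $I$ have the same equation under both additions, so we consider input literals.

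An input literal proved by stage $n$ is either strictly proved or is some $q_j$ with $j<i$. Passing to $A'$ does not lower the right side of (1) for such a literal.

An input literal $x$ refuted by stage $n$ has $\Delta x=0$ and is none of the $q_j$. If $A'$ attacks $x$, then $x$ is refuted under $A'$. Otherwise $x={\sim}q_j$ for some $j\le i$. In that case neither addition attacks or presumes $x$, so its equation is unchanged.

This completes the induction. One more application of (1) proves each of $q_1,\dots,q_i$ under $A'$. ∎

*Proof of Theorem 7.* Clearly (c) implies (a). The additions $A_i$ of Definition 2 satisfy the hypotheses of Lemma 19. Applying that lemma to the simulating theory shows that (a) implies (b).

Assume (b), and fix $A$. Let $Z(q,X)$ be the least solution of the system of Definition 5, with its inputs read as in Section B.1. Thus $l_q(X)=L_q(Z(q,X))$ and $h_q(X)=H_q(Z(q,X))$. We verify the conditions of Lemma 18.

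*Condition (i).* Let $Y$ enable all its members, and put
$$Z=\bigcup_{q\in Y}\big(Z(q,Y)\cup\{dq\}\big).$$
For $q\in Y$, the definition of enabling gives $dq\in\Phi_A(Z)$. It also gives $\tau{\sim}q\in\Phi_A(Z)$, because ${\sim}q\notin S$, $a_{{\sim}q}=0$ and $H_q\le K_{{\sim}q}$.

Any other member of a set $Z(q,Y)$ is either $dx$ with $x\in S$, or a variable of a non-input literal obtained from an unchanged equation. Both kinds lie in $\Phi_A(Z)$. So $Z\subseteq\Phi_A(Z)$, and $D+A$ refutes no member of $Y$. Since $D$ is decisive, $Y\subseteq C(A)$.

*Condition (ii).* Take the list given by sequentiality, and let $q=q_i$ and $X=\{q_1,\dots,q_{i-1}\}$. Let $q$ first be proved from $D+A_i$ at stage $n+1$. We claim that $\Phi_{A_i}^m(\emptyset)\subseteq Z(q,X)$ for all $m\le n$. This follows by induction on $m$ from four observations.

- These states omit $dq$ by the choice of $n$. They omit $d{\sim}q$ and $\tau q$ by Lemma 16.
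- If $A_i$ contests the atom of $x$, they omit $\tau x$, and contain $dx$ only if $x\in S$.
- For an input literal $q_j$ with $j<i$, they omit $d{\sim}q_j$ and $\tau q_j$, because $q_j\in C(A_i)$. Both $dq_j$ and $\tau{\sim}q_j$ lie in $Z(q,X)$.
- All remaining variables, including $\tau{\sim}q$, have the same equations in the two systems.

The additions $A$ and $A_i$ agree on the atom of $q$. So the claim and (1) show that $X$ enables $q$.

Now compare $Z=Z({\sim}q,\Sigma\setminus{\sim}X)$ with $Z'=Z(q,X)$. Neither contains $dq$ or $d{\sim}q$, so they do not clash at $q$ or ${\sim}q$. Let $x$ be any other input literal. If $\tau x\in Z'$, then $x\in{\sim}X$ and $x\notin S$, so $dx\notin Z$. If $\tau x\in Z$, then $x\notin X\cup S$, so $dx\notin Z'$.

By Lemma 17 the two states are compatible. Since $H_q(Z')$ is true, so is $K_{{\sim}q}(Z')$. By Lemma 15, $L_{{\sim}q}(Z)$ is false. This proves (ii), and hence (c).

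*Size.* Definition 5 uses $O(|\Sigma|^2)$ copies of a system of size $O(|D|^2)$, so $T_1(D)$ is computable in polynomial time.

If $D$ is acyclic, then $L_q$ and $H_q$ depend only on atoms that strictly precede the atom of $q$. The special treatment of that atom is therefore irrelevant. All the circuits can share one acyclic copy of the equations, with the second change applied to every input literal. With team defeat, sharing the gates $\mathit{app}(r)$ and $\mathit{fail}(r)$ gives this copy size $O(|D|)$. ∎

### B.3 When Propagated Ambiguity Simulates Blocked Ambiguity

**Lemma 20.** *Let $D$ be decisive and defeater-monotonic in a blocking logic. Let $Q$ be an initial segment of the proof order of $C(B)$. Suppose that $S(B')=S(B)$, that $B'$ attacks no member of $Q$, and that $B'$ presumes every member of $Q$ that $B$ presumes. Then $Q\subseteq C(B')$.*

*Proof.* Extend $B'$ to $B''$ by adding defeaters that attack every literal of $I\setminus Q$. Lemma 19 gives $Q\subseteq C(B'')$. Defeater-monotonicity gives $C(B'')\subseteq C(B')$. ∎

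*Proof of Theorem 10.* Clearly (c) implies (a). In a propagating logic, adding a defeater changes (1) and (2) only by raising some $b_q$. This can only shrink the least fixed point of $\Phi_A$, so (a) implies (b). There are at most $8^{|I|}$ additions up to labels and repetition, which gives the size bound.

Assume (b), and fix $A$. We verify the conditions of Lemma 18.

*Condition (i).* Suppose that $Y$ enables all its members but is not contained in $C(A)$. By decisiveness, $D+A$ refutes some member of $Y$. Choose $q\in Y$ refuted at the earliest stage, say $n+1$.

Since $Y$ enables $q$, there is an addition $B$ with $S(B)=S$ and $q\in C(B)$, such that $B$ presumes $q$ only if $A$ does, and
$$X=(C(B)\cap I)\setminus\{q\}\subseteq Y.$$
Let $A'=A+\{\Rightarrow x : x\in X\}$. Now $A$ attacks no member of $Y$, and $C(B)$ is consistent. So $A'$ attacks no member of $C(B)$. It also presumes every member that $B$ presumes. By Lemma 20, $q\in C(A')$.

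On the other hand, no $x\in X$ is refuted by stage $n$ under $A$. Since ${\sim}x\notin S$, Lemma 16(c) shows that ${\sim}x$ is not proved by that stage either. Passing from $A$ to $A'$ can only raise the right side of (1) for members of $X$, and can only lower it for members of ${\sim}X$. It changes no other equation. By induction, every conclusion reached by stage $n$ under $A$ holds under $A'$. The equation for $q$ is unchanged, so $q$ is refuted under $A'$. This is a contradiction.

*Condition (ii).* Use the proof order, and let $q=q_i$ and $X=\{q_1,\dots,q_{i-1}\}$. By Lemma 19, $X\cup\{q\}\subseteq C(A_i)$. The set $C(A_i)$ is consistent and contains no literal of a contested atom, so $C(A_i)\cap I\subseteq X\cup\{q\}$. Hence $t(A_i,q)$ is true at $X$. Since $A_i$ presumes $q$ only if $A$ does, $X$ enables $q$.

Suppose that $l_{{\sim}q}(\Sigma\setminus{\sim}X)$ is true, by way of a term $t(B,{\sim}q)$. Then $S(B)=S$ and $B$ does not presume ${\sim}q$. Moreover, the set
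$$W=\big(X\cup(C(B)\setminus\{{\sim}q\})\big)\cap I$$
is consistent and contains neither $q$ nor ${\sim}q$. Let $G$ consist of the facts of $A$ and the rules $\Rightarrow x$ for $x\in W$. Lemma 20, applied to $C(B)$, gives ${\sim}q\in C(G)$.

We now apply Lemma 20 to the segment $X\cup\{q\}$ of $C(A)$. If $q\notin I$, it gives $q\in C(G)$, contradicting consistency. If $q\in I$, it gives $q\in C(G+\{\Rightarrow q\})$.

In the latter case let $G^\circ=G+\{\leadsto q,\ \leadsto{\sim}q\}$. Both $q$ and ${\sim}q$ are refuted under $G^\circ$. Under $G$, all conclusions about this atom reached before ${\sim}q$ is proved are negative, and all other atoms have the same equations as under $G^\circ$. By induction, all conclusions of those earlier stages hold under $G^\circ$. Since $G$ does not presume ${\sim}q$, it follows that $L_{{\sim}q}=1$ under $G^\circ$.

The same argument, starting from $G+\{\Rightarrow q\}$, gives $H_q=1$ under $G^\circ$. By (3), $K_{{\sim}q}=1$, which contradicts Lemma 16(a). This proves (ii), and hence (c). ∎

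### B.4 The Cost of Simulation

In all four logics, the expressions for $D(\varphi,\psi)$ simplify as follows. Here $x$ is a literal of a variable and $c$ is a clause.
$$L_x=0,\quad H_x=1,\qquad L_c=H_c=\bigvee_{x\in c}dx,\qquad L_{\neg c}=H_{\neg c}=0,$$
$$L_g=H_g=\mathit{app}(r_\varphi)\wedge \mathit{fail}(r_\psi),\qquad L_{\neg g}=H_{\neg g}=\mathit{app}(r_\psi)\wedge \mathit{fail}(r_\varphi).$$

If an addition has a fact about a variable or clause, then both $g$ and $\neg g$ are strictly proved. Otherwise the proved literals of variables form a consistent set, and every proved clause contains one of them.

*Proof of Theorem 12.* The theory is clearly acyclic. In a blocking logic, adding a defeater cannot create a positive conclusion about a variable, and hence cannot create one about a clause.

If there is a fact about a variable or clause, the conclusions about $g$ are fixed. If there is none, unsatisfiability prevents $r_\varphi$ and $r_\psi$ from both being applicable. Then $L_g=H_g=\mathit{app}(r_\varphi)$ and $L_{\neg g}=H_{\neg g}=\mathit{app}(r_\psi)$, and these cannot increase when a defeater is added. So the theory is defeater-monotonic.

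*The circuit.* Let $E$ be a propagating simulation. From here on, $L$, $H$, $K$ and $\Phi$ refer to $E$. Let $V$ be the set of literals of variables. For a consistent set $W\subseteq V$, put
$$A_W=\{\Rightarrow x : x\in V,\ {\sim}x\notin W\}.$$
This addition presumes the members of $W$ and contests all remaining variables.

The literals of $V$ proved by $D(\varphi,\psi)+A_W$ are exactly those in $W$. Hence $E+A_W$ proves $g$ if $W$ meets every clause of $\varphi$, and proves $\neg g$ if $W$ meets every clause of $\psi$. The strict values do not depend on $W$, and they are $0$ throughout $\Sigma$.

For an arbitrary set $W\subseteq V$, possibly inconsistent, let $\Psi_W$ be $\Phi_\emptyset$ with the equations for each $x\in V$ replaced by
$$dx=[x\in W]\wedge H_x,\qquad \tau x=[{\sim}x\in W]\wedge K_x,\tag{5}$$
where brackets denote truth values. Let $Z_W$ be its least fixed point, which is monotone in $W$. When $W$ is consistent, $\Psi_W=\Phi_{A_W}$.

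For an assignment $\alpha$ to $\mathbf x$, let $W(\alpha)$ consist of the variables of $\mathbf x$ that $\alpha$ makes true, together with *both* literals of every variable in $\mathbf y$. Define
$$M(\alpha)=[\,dg\in Z_{W(\alpha)}\,].$$
One application of the operator is a monotone circuit of size $O(|E|^2)$, and $O(|E|)$ applications reach the fixed point. So $M$ has a monotone circuit of size $O(|E|^3)$.

*Acceptance.* Suppose that $\varphi(\alpha,\beta)$ holds. Let $W$ consist of the variables made true by $\alpha$ and the literals made true by $\beta$. This set is consistent. It meets every clause of $\varphi$, because $\mathbf x$ occurs only positively. Hence $dg\in Z_W\subseteq Z_{W(\alpha)}$, and $M(\alpha)=1$.

*Rejection.* Suppose that $\psi(\alpha,\gamma)$ holds. Let $W'$ consist of the literals made true by $\alpha$ and $\gamma$. Then $E+A_{W'}$ proves $\neg g$, so $\tau g\in Z_{W'}$ by Lemma 16(c).

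No member of $W(\alpha)$ has its complement in $W'$. By (5), the states $Z_{W(\alpha)}$ and $Z_{W'}$ therefore clash at no literal of $V$. By Lemma 17 they are compatible. Hence $dg\notin Z_{W(\alpha)}$, and $M(\alpha)=0$. ∎

*Proof of Corollary 13.* Take variables $x_{vw}$ and $y_{vw}$ for the edges of $K_{n,n}$, and variables $z_v$ for its vertices.

Let $\varphi$ contain the clauses $\neg y_{vw}\vee x_{vw}$, together with clauses stating that $\mathbf y$ is a perfect matching. Let $\psi$ state that $x_{vw}$ implies $z_v=z_w$, and that an odd number of the $z_v$ are true. The matching and parity conditions have circuits of size $O(n^2)$. Using private auxiliary variables for their gates, we obtain CNF formulas of size $O(n^2)$ in which $\mathbf x$ occurs only positively in $\varphi$.

A perfect matching of monochromatic edges forces the number of $1$s to be even. So $\varphi\wedge\psi$ is unsatisfiable. Put $D_n=D(\varphi,\psi)$, which has size $O(n^2)$.

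By Theorems 12 and 10, $D_n$ has a portable version. By Theorem 12, any propagating simulation $E$ yields a monotone circuit of size $O(|E|^3)$ that accepts all perfect matchings and rejects all odd cut graphs. The bound of Cavalar et al. gives $|E|\ge2^{n^{1/3-o(1)}}$. ∎

*Proof of Theorem 14.* Additions without repetition have polynomial size, and conclusions are computable in polynomial time. For a blocking theory, Theorem 10 shows that non-simulability is witnessed by an addition and a defeater that violate defeater-monotonicity. For a propagating theory, Theorem 7 shows that it is witnessed by an addition on which $D$ disagrees with $T_1(D)$, read in $\mathbf{DL}(\partial)$. So both problems are in coNP.

For hardness we reduce from unsatisfiability of a non-empty CNF formula $\varphi$. Let $\psi$ consist of a single clause $c$ containing only a fresh variable $z$, and let $I=\Sigma$. When $\varphi$ is satisfiable, let $A$ presume exactly the literals of one satisfying assignment of $\varphi$.

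*Blocking logics.* If $\varphi$ is unsatisfiable, then $D(\varphi,\psi)$ is defeater-monotonic by Theorem 12. If $\varphi$ is satisfiable, then both $r_\varphi$ and $r_\psi$ are applicable under $A+\{\Rightarrow z\}$, so $g$ is refuted. Adding $\leadsto\neg z$ causes $g$ to be proved. So the theory is not defeater-monotonic.

*Propagating logics.* Add the statement $r_\psi>r_\varphi$. Among the expressions displayed at the start of this section, only those for $\neg g$ change. They become $L_{\neg g}=H_{\neg g}=\mathit{app}(r_\psi)$.

If $\varphi$ is unsatisfiable, then $g\notin C(B)$ for every addition $B$. List $C(B)$ with the literals of variables first, then the clauses, and then $\neg g$ if it is present. The proof of each member needs only strict conclusions, earlier members, and the part of $B$ about its own atom. So the theory is sequential.

If $\varphi$ is satisfiable, then under $A$ we have $\tau z=\tau c=1$, and so $g\in C(A)$. The atom $z$ does not occur in $C(A)$, so every $A_i$ contests it. This gives $\tau z=\tau c=0$, and $g\notin C(A_i)$. So the theory is not sequential.

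In both cases, by Theorems 7 and 10, the theory can be simulated on the other side exactly when $\varphi$ is unsatisfiable. ∎
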